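# Answering Adaptive Queries under Approximate Blowfish Privacy by Reweighting the Policy Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Blowfish privacy relaxes differential privacy by protecting only the pairs of values that are joined in a policy graph. It is known to reduce the error of structured workloads that are fixed in advance. We show that a sparse policy also helps when the queries are arbitrary and each is chosen after the earlier answers are seen.

For every policy graph with $k$ vertices and maximum degree $\Delta$, we give an $(\epsilon,\delta)$-Blowfish private mechanism that answers $Q$ adaptively chosen $[0,1]$-valued linear queries on a database of public size $n$, in time polynomial in $k$ per query. For $\epsilon\le1$ and $\delta$ inverse polynomial in $n$, with probability $0.99$ its largest error, as a fraction of $n$, is

$$O\left(B\,\big(\log(\Delta n)\log(1/\delta)\big)^{1/4}\sqrt{\frac{\log Q}{\epsilon n}}\right),\qquad B=O(\min\{\log Q,\ \log\log k\}).$$

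Up to the factor $B$, this is the error of private multiplicative weights with the domain size replaced by $\Delta n$. Under per-attribute privacy on $\{0,1\}^d$, the dependence of the required database size on $d$ falls from $\sqrt d$ to $\operatorname{polylog} d$. The same run protects values at distance $t$ with parameters $(\epsilon\sqrt t,\delta)$, whenever $\epsilon\sqrt t\le2\ln(1/\delta)$. For $\delta=n^{-2}$ and sufficiently many queries, the worst-case error is optimal within a factor $O(B\sqrt{\log n})$ on every connected policy graph with at least $2n$ vertices.

## 1 Introduction

Differential privacy requires every two values of a record to be hard to tell apart. Blowfish privacy [12] asks this only of values joined by an edge of a *policy graph* $G$, such as nearby locations or records that differ in one attribute.

Haney, Machanavajjhala and Ding [10] asked when the weaker requirement allows much smaller error, and they settled the question for matrix mechanisms. Answering a workload $W$ under $G$ costs as much as answering $WP_G$ under differential privacy, where $P_G$ is the signed incidence matrix of $G$. This gives savings when the workload is known beforehand and its queries have simple boundaries in $G$, as range queries on a grid do.

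An analyst who explores a dataset need not meet either condition. The standard tool for such an analyst is the private multiplicative weights mechanism of Hardt and Rothblum [11] (see [18] for the form quoted here). On a domain of size $k$, it answers $Q$ adaptive queries with error

$$O\left(\big(\log k\,\log(1/\delta)\big)^{1/4}\sqrt{\frac{\log Q}{\epsilon n}}\right).\tag{1}$$

The term $\log k$ bounds how often the mechanism corrects its estimate of the database, and that count does not involve the policy. In this paper we show that the domain size can nevertheless be replaced by the degree of the policy graph, up to logarithmic factors.

**Overview of Results.** We consider $(\epsilon,\delta)$-Blowfish privacy with $\epsilon\le1$, a public database size $n$, and queries with values in $[0,1]$. Our main result (Theorem 5.1) is an online mechanism for every policy graph of maximum degree $\Delta$. For inverse polynomial $\delta$, its error is (1) with $k$ replaced by $\Delta n$, multiplied by a factor $B=O(\min\{\log Q,\log\log k\})$. On graphs of bounded degree, a database of size polylogarithmic in $Q$ therefore suffices for constant error, however large the domain is.

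| Policy graph | Multiplicative weights [11] | Theorem 5.1 |
|---|---|---|
| Maximum degree $\Delta$ | $(\log k)^{1/4}$ | $B\,(\log \Delta n)^{1/4}$ |
| Constant degree | $(\log k)^{1/4}$ | $\min\{\log Q,\log\log k\}\,(\log n)^{1/4}$ |
| Hypercube $\{0,1\}^d$ | $d^{1/4}$ | $\log d\,(\log dn)^{1/4}$ |

*Figure 1: Upper bounds on the error, in units of $(\log(1/\delta))^{1/4}\sqrt{\log Q/(\epsilon n)}$, for $\delta=n^{-2}$ and constant failure probability.*

The mechanism also protects the pairs that the policy omits. Values at distance $t$ are protected with parameter $\epsilon\sqrt t$, and all pairs are protected with parameter $\epsilon\sqrt{\ln(4kn)/\ln(4\Delta n)}$. Both statements hold with the same $\delta$, provided the parameter is at most $2\ln(1/\delta)$.

We complement this with a lower bound that holds even for a fixed workload (Section 6). Given sufficiently many queries, our worst-case error is optimal within $O(B)$ when $\Delta\ge n^2$ and $1/\Delta\le\delta\le n^{-2}$. For $\delta=n^{-2}$, it is optimal within $O(B\sqrt{\log n})$ on every connected graph with at least $2n$ vertices.

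The mechanism follows [10] in moving from the vertices of the policy graph to its edges. It keeps multiplicative weights on pairs of values, and it replaces each query by averages along the random walk that these weights define. A single quantity, the rate at which the walk leaves a vertex, controls both error and privacy.

- When averaging changes the answer, the update lowers the mean rate at the records. Rates are nonnegative, so this cannot happen often.
- When a query used in an update differs at the two ends of an edge, the update raises the product of the two rates across that edge. Rates stay bounded at every vertex, so each edge accumulates little sensitivity.

The mechanism may make on the order of $\log k$ corrections at constant accuracy, but any one edge pays for only about $\log(\Delta n)$ of them.

**Organization.** We close this section with related work. Section 2 fixes notation, and Section 3 describes the mechanism. Section 4 bounds the sensitivity of the queries that it uses. Section 5 proves the upper bound and applies it to particular policies. Section 6 proves the lower bound. Three auxiliary lemmas are proved in the appendix.

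**Related Work.** The closest earlier result is due to Ghazi, Kumar, Manurangsi and Steinke [9], who study the hypercube policy. For a fixed workload whose queries each involve few attributes, their version of multiplicative weights has error nearly independent of $d$. That error is averaged over sets of attribute-disjoint queries, and they ask for a bound on the maximum error. We bound the maximum error of arbitrary adaptive queries. Our bound has extra logarithmic factors, and it is for approximate privacy, whereas theirs is for concentrated privacy.

Under differential privacy, Blum and Roth [1] remove the dependence on the domain for queries of small support. Nikolov, Tang and Ullman [16] and Nikolov and Tang [15] compete online with the best matrix mechanism, up to polylogarithmic factors. Fitzsimons [8] obtains the square-root rate for fixed workloads under pure privacy, with a dependence on $\log k$. We are not aware of an earlier mechanism for arbitrary adaptive queries whose error, on all policies of bounded degree, is polylogarithmic in $Q$ and bounded independently of $k$.

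Several ingredients come from elsewhere. The last level of our mechanism is that of [11]. Paying only for tests that fire is the idea of the sparse vector technique and its refinements [13, 5, 15], and accounting for each pair separately resembles the individual accounting of Feldman and Zrnic [7]. Alternating Laplacian solves with multiplicative edge updates is familiar from maximum flow algorithms [4]. Our contribution is the update rule (4), its two invariants, and the mechanism built on them.

The lower bound adapts known arguments to policy graphs. It combines reconstruction [6] with fingerprinting as in Bun, Ullman and Vadhan [3], and it uses the replication of records from Steinke and Ullman [17]. For differential privacy, the corresponding rate is due to Lyu and Talwar [14].

## 2 Background and Notation

### 2.1 Adaptive Queries

The domain is a set $V$ of $k$ values. A database has $n$ records, where $n$ is public, and we represent it by its empirical distribution $x\in\mathbb R^V$. A *linear query* is a function $q:V\to[0,1]$, and its answer is $q\cdot x=\sum_vq(v)x(v)$. It is a *counting query* if its values lie in $\{0,1\}$. All errors are thus fractions of $n$.

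An *online mechanism* holds $x$ and interacts with an analyst for $Q$ rounds. In each round the analyst submits a query, which may depend on the earlier answers, and the mechanism answers at once.

**Definition 2.1** (Error). An online mechanism has *error $\alpha$ with failure probability $\beta$* if, for every database and every analyst, with probability at least $1-\beta$ all $Q$ answers are within $\alpha$ of the truth.

### 2.2 Blowfish Privacy

A policy graph is a simple graph $G=(V,E)$ with maximum degree $\Delta\ge1$. Its path metric is $\operatorname{dist}_G$, which is infinite between components.

**Definition 2.2** (Blowfish privacy). A mechanism *protects the pair $\{u,v\}$ at level $(\epsilon,\delta)$* if the following holds whenever $x'$ arises from $x$ by changing one record from $u$ to $v$ or from $v$ to $u$. For every analyst and every event $S$ in the analyst's view,

$$\Pr\nolimits_x[S]\le e^\epsilon\Pr\nolimits_{x'}[S]+\delta.$$

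It is *$(\epsilon,\delta,G)$-Blowfish private* if it protects every edge of $G$ at level $(\epsilon,\delta)$.

The complete graph gives bounded differential privacy. The vertex $\perp$ that stands for an absent record in [10] can be treated as an ordinary value, by padding the database to a public size. Its degree then counts towards $\Delta$.

For a matrix $A$ whose rows are queries, the policy-specific $L_2$ sensitivity is the largest Euclidean norm of a column of $AP_G$ [10]. Its square is

$$\max_{\{u,v\}\in E}\ \sum_{g\in\operatorname{rows}(A)}(g(u)-g(v))^2.$$

## 3 Blowfish Multiplicative Weights Mechanism

### 3.1 Smoothing

A *weighting* is a symmetric function $w:V\times V\to[0,\infty)$ with $w(v,v)>0$ for all $v$. It defines a continuous-time random walk that jumps from $v$ to $u\ne v$ at rate $w(u,v)/w(v,v)$. The generator $L$ and the *exit rate* $R$ of this walk are

$$(Lg)(v)=\sum_{u\ne v}\frac{w(u,v)}{w(v,v)}\big(g(u)-g(v)\big),\qquad R(v)=\sum_{u\ne v}\frac{w(u,v)}{w(v,v)}.$$

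**Lemma 3.1.** For $\tau>0$, the matrix $I-\tau L$ is invertible. If $f$ is a linear query, then so is $g=(I-\tau L)^{-1}f$, and $Lg=(g-f)/\tau$. In particular, $|Lg|\le1/\tau$ everywhere.

*Proof.* Suppose that $g-\tau Lg=f$. At a point $v$ where $g$ is largest we have $Lg(v)\le0$, so $g(v)\le f(v)$. Hence $\max g\le\max f$, and likewise $\min g\ge\min f$. Taking $f=0$ shows invertibility, and the other claims follow. ∎

We call $g$ a *smoothing* of $f$. It is the mean of $f$ at the end of a walk whose duration is exponential with mean $\tau$.

**Example 3.1.** On $\{0,1\}^d$, give each loop weight $1$, each hypercube edge weight $1/d$, and all other pairs weight $0$. Smoothing multiplies a Fourier character on $t$ attributes by $1/(1+2\tau t/d)$. It thus suppresses the part of a query that changes across many edges. The data may be correlated with that part, in which case the mechanism must change the weights.

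### 3.2 The Mechanism

Fix $0<\epsilon\le1$, $0<\delta\le1/3$ and $0<\beta<1$. Put

$$\ell=\ln(4\Delta n),\qquad \kappa=\ln(3Q/\beta),\qquad \tau_j=2^j\ell,$$

and let $B$ be the least positive integer with $\tau_B\ge\min\{Q,\ln k\}$. Then $B\le1+\log_2Q$ and $B=O(\log\log k)$. Moreover, $B=O(1)$ if $\Delta\ge k^{\Omega(1)}$. Define

$$\eta=\max\left\{\left(\frac{6\kappa\sqrt{\ell\ln(1/\delta)}}{\epsilon n}\right)^{1/2},\ \frac{6\kappa\ln(1/\delta)}{\epsilon n}\right\},\qquad \lambda=\frac{\kappa}{4\eta}.\tag{2}$$

If $\eta>1/30$, the mechanism answers $0$ to every query. For the rest of this section and the next, assume $\eta\le1/30$. Note that $\eta\ge6/n$.

The state consists of a distribution $\pi$ on $V$, initially uniform, and a weighting $w$, initially

$$w_0(v,v)=1,\qquad w_0(u,v)=\tfrac12(2\Delta)^{-\operatorname{dist}_G(u,v)}+\tfrac1{2k}\quad(u\ne v).\tag{3}$$

At most $\Delta^t$ vertices lie at distance $t$ from a given vertex, so initially $R\le1$ everywhere. A query $q$ is processed in five steps.

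1. **Smooth.** Set $g_0=q$ and $g_j=(I-\tau_jL)^{-1}g_{j-1}$ for $j=1,\dots,B$. Let $g_{B+1}$ be the constant function with value $g_B\cdot\pi$.

2. **Test.** For $j=1,\dots,B+1$ in turn, let $z_j=(g_{j-1}-g_j)\cdot x$ and draw $\xi\in\{-1,0,1\}$ with probability proportional to
$$\exp\big(\lambda(\xi z_j-16\eta|\xi|)\big).$$
Stop at the first nonzero draw, and call the round an *update at level $j$ with sign $\xi$*. If all draws are zero, answer $g_B\cdot\pi$ and end the round.

3. **Answer.** Release $g_{j-1}\cdot x$ plus Gaussian noise of standard deviation $1/\lambda$.

4. **Reweight.** Let $J=\{j-1,j\}\cap\{1,\dots,B\}$. Let $\phi=\xi g_j$ if $j\le B$, and $\phi=0$ if $j=B+1$. Multiply every weight $w(u,v)$, including those with $u=v$, by
$$m(u,v)=1+\eta\big(\phi(u)+\phi(v)\big)-\eta^2\sum_{i\in J}g_i(u)g_i(v).\tag{4}$$
If $j=B+1$, also multiply $\pi(v)$ by $e^{\eta\xi g_B(v)}$ and renormalize.

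5. **Check.** Halt if $\max_vR(v)>5/\eta$, or if there have been more than $4\ell/\eta^2$ updates at level $1$. After halting, answer $0$ to all remaining queries.

Since $|m(u,v)-1|\le3\eta\le1/10$, the weights stay positive. The database is used only in the random draws of Steps 2 and 3. The state, the functions $g_j$ and the decision to halt are determined by the queries and the outcomes of those draws.

## 4 Sensitivity of the Smoothed Queries

The multiplier (4) has two useful properties. First, for fixed $v$ it is an affine combination of smoothed queries in the variable $u$. Its effect on the exit rates is therefore small and nearly explicit.

**Lemma 4.1.** Let $R$ and $R'$ be the exit rates before and after an update at level $j$ with sign $\xi$. If $j\le B$, then for every $v$,

$$\left|R'(v)-R(v)+\frac{\eta\xi}{\tau_j}\big(g_{j-1}(v)-g_j(v)\big)\right|\le\frac{7\eta^2}{\tau_j},$$

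and hence $|R'(v)-R(v)|\le2\eta/\tau_j$. If $j=B+1$, then $|R'(v)-R(v)|\le2\eta^2/\tau_B$.

*Proof.* With $w$ and $L$ taken before the update,

$$R'(v)-R(v)=\frac1{m(v,v)}\sum_{u\ne v}\frac{w(u,v)}{w(v,v)}\big(m(u,v)-m(v,v)\big)=\frac{N(v)}{m(v,v)},$$

where

$$N(v)=\eta\,L\phi(v)-\eta^2\sum_{i\in J}g_i(v)\,Lg_i(v).$$

Let $j\le B$. By Lemma 3.1, the first term of $N$ equals $-\eta\xi(g_{j-1}-g_j)/\tau_j$. The second has absolute value at most $\eta^2(1/\tau_{j-1}+1/\tau_j)=3\eta^2/\tau_j$. Thus $|N|\le1.1\eta/\tau_j$. Since $|1/m(v,v)-1|\le10\eta/3$, division by $m(v,v)$ changes $N$ by at most $4\eta^2/\tau_j$. This proves the first claim.

If $j=B+1$, then $\phi=0$ and $J=\{B\}$. So $|N|\le\eta^2/\tau_B$, which proves the second. ∎

Second, the multiplier of a pair exceeds the mean of the multipliers of its two loops, by an amount proportional to the squared sensitivity of that pair. For $u\ne v$, define

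$$\Gamma(u,v)=\frac{w(u,v)}{\sqrt{w(u,u)\,w(v,v)}}.$$

This is the geometric mean of the two jump rates between $u$ and $v$. In particular, $\Gamma(u,v)\le\sqrt{R(u)R(v)}$.

**Lemma 4.2.** An update multiplies $\Gamma(u,v)$ by at least $\exp(\eta^2S/3)$, where $S=\sum_{i\in J}(g_i(u)-g_i(v))^2$.

*Proof.* Let $\bar m=(m(u,u)+m(v,v))/2$, so that $\bar m\le1.1$. Expanding (4) gives $m(u,v)=\bar m+\eta^2S/2$. By the inequality of arithmetic and geometric means,

$$\frac{m(u,v)}{\sqrt{m(u,u)\,m(v,v)}}\ge\frac{m(u,v)}{\bar m}\ge1+\frac{\eta^2S}{2.2}\ge e^{\eta^2S/3}.$$

The last step uses $\eta^2S\le2/900$. ∎

For $u\ne v$, put

$$\rho(u,v)=\min\left\{\operatorname{dist}_G(u,v),\ \frac{\ln(4kn)}{\ln(4\Delta n)}\right\}.$$

We have $\rho\ge1$, with equality on the edges of $G$. By (3),

$$\ln\big(n/w_0(u,v)\big)\le\rho(u,v)\,\ell.\tag{5}$$

**Theorem 4.3.** For every sequence of queries, every outcome of the random draws, and all $u\ne v$,

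$$\sum_{\text{updates}}\Big[\big(g_{j-1}(u)-g_{j-1}(v)\big)^2+\big(g_j(u)-g_j(v)\big)^2\Big]\le\frac{8\rho(u,v)\,\ell}{\eta^2}.$$

In each summand, $j$ is the level of the update, and $g_{j-1},g_j$ are the functions computed in its round.

*Proof.* By Step 5, we have $R\le5/\eta$ everywhere before each update. By Lemma 4.1, an update adds at most $1$. So at all times $R\le6/\eta\le n$, and hence $\Gamma(u,v)\le n$.

Initially $\Gamma(u,v)=w_0(u,v)$. Lemma 4.2 and (5) now show that the terms involving $g_1,\dots,g_B$ sum to at most $3\rho(u,v)\ell/\eta^2$.

The terms involving $g_{B+1}$ vanish, because that function is constant. The terms involving $g_0$ occur only in updates at level $1$. Each is at most $1$, and Step 5 allows at most $4\ell/\eta^2+1\le5\ell/\eta^2$ of them. ∎

In the language of [10], the queries used in updates form a strategy matrix whose policy-specific $L_2$ sensitivity is at most $\sqrt{8\ell}/\eta$, however many rows it has.

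## 5 Upper Bounds

**Theorem 5.1.** Let $G$ be a policy graph with $k$ vertices and maximum degree $\Delta\ge1$. Let $0<\epsilon\le1$, $0<\delta\le1/3$ and $0<\beta<1$. The mechanism of Section 3.2 answers $Q$ adaptively chosen linear queries on $n$ records with the following guarantees.

**(a)** With failure probability $\beta$, its error is at most $\min\{1,48B\eta\}$, which is

$$O\left(B\,\big(\ln(4\Delta n)\ln(1/\delta)\big)^{1/4}\sqrt{\frac{\ln(3Q/\beta)}{\epsilon n}}+B\,\frac{\ln(3Q/\beta)\ln(1/\delta)}{\epsilon n}\right).$$

**(b)** It protects each pair $\{u,v\}$ at level $(\epsilon\sqrt{\rho(u,v)},\delta)$, provided $\epsilon\sqrt{\rho(u,v)}\le2\ln(1/\delta)$. In particular, it is $(\epsilon,\delta,G)$-Blowfish private.

**(c)** It uses $O(Bk^3)$ operations per query, given exact real arithmetic and sampling.

If $\ln(1/\delta)=O(\ell)$, the second term in (a) can be dropped. Indeed, the second entry of the maximum in (2) is then at most a constant times the square of the first, and the error bound never exceeds $1$.

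Part (c) holds because Step 1 solves $B$ linear systems of order $k$. Parts (a) and (b) are trivial if $\eta>1/30$, so we prove them for $\eta\le1/30$.

### 5.1 Error

*Proof of Theorem 5.1(a).* Call the draw in a test *good* if either $\xi=0$ and $|z_j|\le24\eta$, or $\xi\ne0$ and $\xi z_j\ge8\eta$. A test has at most two outcomes that are not good. Each has weight at most $e^{-8\eta\lambda}=e^{-2\kappa}$ times that of some other outcome.

Call a Gaussian draw good if the noise has absolute value at most $8\eta$. This fails with probability at most $2e^{-2\kappa^2}\le2e^{-2\kappa}$.

These bounds hold conditionally on the past, and there are at most $Q(B+2)\le3Q^2$ draws. So all draws are good except with probability $6Q^2e^{-2\kappa}\le\beta$. Assume that they are. We first show that the mechanism does not halt.

*Updates at level $B+1$.* By Hoeffding's lemma, such an update changes the relative entropy $\operatorname{KL}(x\|\pi)$ by

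$$-\eta\xi\,g_B\cdot x+\ln\sum_v\pi(v)e^{\eta\xi g_B(v)}\le-\eta\xi z_{B+1}+\eta^2/8\le-7\eta^2.$$

The relative entropy is nonnegative and starts at no more than $\ln k$. There are therefore at most $\min\{Q,\ln k/(7\eta^2)\}$ such updates. By Lemma 4.1 and the choice of $B$, together they add at most $1$ to each $R(v)$.

*Updates at levels $j\le B$.* Average the first inequality of Lemma 4.1 over $x$. Since $\xi z_j\ge8\eta$, the update lowers $R\cdot x$ by at least $\eta^2/\tau_j$. Now $R\cdot x$ is nonnegative, starts at no more than $1$, and gains at most $1$ from level $B+1$. Hence, at all times,

$$\sum_{\text{updates at levels }j\le B}\frac1{\tau_j}\le\frac2{\eta^2}.\tag{6}$$

Since $\tau_1=2\ell$, there are at most $4\ell/\eta^2$ updates at level $1$. Combining (6) with the pointwise bounds of Lemma 4.1 gives, for every vertex $v$,

$$R(v)\le1+1+2\eta\cdot\frac2{\eta^2}\le\frac5\eta.$$

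So neither condition in Step 5 is ever met.

Finally, $q\cdot x-g_i\cdot x=z_1+\dots+z_i$ for every $i$. A round without an update has error at most $24(B+1)\eta$. A round with an update at level $j$ has error at most $24(j-1)\eta+8\eta$. Both are at most $48B\eta$. ∎

### 5.2 Privacy

Theorem 4.3 controls only the tests with a nonzero outcome. The next lemma shows that this is enough.

**Lemma 5.2.** Let $P$ be a distribution on $\{-1,0,1\}$ with full support, and let $P'(\xi)$ be proportional to $P(\xi)e^{a\xi}$. If $s\ge1$ and $s|a|\le1/5$, then

$$\mathbb E_{\xi\sim P}\left[\left(\frac{P(\xi)}{P'(\xi)}\right)^se^{-5s^2a^2|\xi|}\right]\le1.$$

*Proof of Theorem 5.1(b).* Let $x'$ arise from $x$ by changing one record from $v$ to $u$. Write $\rho=\rho(u,v)$ and $\partial g=g(u)-g(v)$, so that $g\cdot x'-g\cdot x=\partial g/n$. Put

$$s=\frac{2\ln(1/\delta)}{\epsilon\sqrt\rho},$$

which is at least $1$ by hypothesis.

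By conditioning on the analyst's coins, we may take the analyst to be deterministic. Let the *transcript* list all test outcomes and all answers. It determines the analyst's view. Let $Z$ be the logarithm of the ratio of its densities under $x$ and $x'$. Then $Z$ is the sum, over all draws, of the conditional log-likelihood ratios $Z_i$.

We assign a charge $C_i$ to each draw.

- Consider a test at level $j$. Given the earlier transcript, its laws under $x$ and $x'$ are related as in Lemma 5.2, with $a=\lambda(\partial g_{j-1}-\partial g_j)/n$. By (2),
$$s|a|\le\frac{2s\lambda}n\le\frac{\kappa\ln(1/\delta)}{\epsilon n\eta}\le\frac16.$$
Its charge is $5s^2a^2|\xi|$.

- Consider a Gaussian answer. Its two means are $|a|$ standard deviations apart, where $a=\lambda\,\partial g_{j-1}/n$. The $s$-th moment of its likelihood ratio is $e^{s(s+1)a^2/2}\le e^{s^2a^2}$. Its charge is $s^2a^2$.

In both cases, $e^{sZ_i-C_i}$ has conditional expectation at most $1$ under $x$. The number of draws is bounded, so

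$$\mathbb E_x\exp\Big(sZ-\sum_iC_i\Big)\le1.$$

Tests with outcome zero have no charge. An update at level $j$ has total charge at most

$$\frac{11s^2\lambda^2}{n^2}\big[(\partial g_{j-1})^2+(\partial g_j)^2\big].$$

By Theorem 4.3 and (2), every transcript satisfies

$$\sum_iC_i\le\frac{88s^2\lambda^2\rho\ell}{n^2\eta^2}=22\ln(1/\delta)\cdot\frac{\kappa^2\ell\ln(1/\delta)}{\epsilon^2n^2\eta^4}\le\ln(1/\delta).$$

Thus $\mathbb E_xe^{sZ}\le1/\delta$. Markov's inequality gives

$$\Pr\nolimits_x[Z>\epsilon\sqrt\rho]\le e^{-2\ln(1/\delta)}/\delta=\delta.$$

Splitting any event according to whether $Z\le\epsilon\sqrt\rho$ yields the inequality in Definition 2.2. On an edge we have $\rho=1$ and $\epsilon\le1\le2\ln(1/\delta)$, so every edge is protected at level $(\epsilon,\delta)$. ∎

**Remark.** The proofs use only that $w_0$ is symmetric, has unit loops, has exit rates at most $1$, and satisfies (5). For any other symmetric $w_0$ with unit loops and exit rates at most $1$, part (a) is unchanged. Part (b) then holds for the pairs of positive weight, with $\rho(u,v)=\max\{1,\ln(n/w_0(u,v))/\ell\}$. For example, if only the edges of $G$ need protection, we may give them weight $1/(4\Delta)$ and give all other pairs of distinct values weight $0$. The systems in Step 1 are then as sparse as $G$.

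### 5.3 Particular Policies

Let $G^t$ join the values at distance at most $t$ in $G$. For a grid $G$, these are the distance-threshold policies of [10]. Chaining a guarantee along paths, as in the subgraph approximation lemma of [10], multiplies $\epsilon$ by $t$. Theorem 5.1(b) gives a stronger conclusion for our mechanism.

**Corollary 5.3.** A single run of the mechanism is $(\epsilon\sqrt t,\delta,G^t)$-Blowfish private for every integer $t\ge1$ with $\epsilon\sqrt t\le2\ln(1/\delta)$. It is also $(\epsilon^*,\delta)$-differentially private for

$$\epsilon^*=\epsilon\sqrt{\ln(4kn)/\ln(4\Delta n)},$$

provided $\epsilon^*\le2\ln(1/\delta)$.

Written in terms of $\epsilon^*$, the leading term of our error is $B$ times the bound (1) at privacy level $\epsilon^*$, with $\ln(4kn)$ in place of $\log k$. So for $k\ge n$ and inverse polynomial $\delta$, a curator who wants differential privacy at level $\epsilon^*$ can add the stronger protection of the edges of $G$ at the cost of a factor $O(B)$ over (1).

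For the hypercube we have $\Delta=d$ and $\ln k<d$, which gives the following.

**Corollary 5.4** (Per-attribute privacy). Let $G$ be the hypercube on $\{0,1\}^d$, with $d,n\ge2$, $\epsilon\le1$ and $\delta=n^{-2}$. Any $Q$ adaptively chosen linear queries can be answered under $(\epsilon,\delta,G)$-Blowfish privacy with failure probability $\beta$ and error

$$O\left(\log d\,\sqrt{\frac{\log(dn)\,\log(3Q/\beta)}{\epsilon n}}\right).$$

Each query may depend on all $d$ attributes.

## 6 Error Lower Bounds under Blowfish

### 6.1 General Lower Bound

Call a set of vertices a *cluster* if any two of them are at distance at most $2$ in $G$.

**Theorem 6.1.** There is an absolute constant $c>0$ with the following property. Let $n\ge22500$, $0<\epsilon\le1$ and $0<\delta\le n^{-2}$. Suppose that $G$ contains $n$ disjoint clusters of size $2^d$, for an integer $d\ge1$, and let $Q\ge\max\{n^4,d^2\}$.

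Then there is a fixed workload of at most $Q$ counting queries on which every $(\epsilon,\delta,G)$-Blowfish private mechanism has, for some database and with probability at least $1/48$, maximum error at least

$$c\,\min\left\{1,\ \big(d\min\{d,\ln(1/\delta)\}\big)^{1/4}\sqrt{\frac{\ln Q}{\epsilon n}}\right\}.$$

The proof uses two lemmas. The first is a form of the fingerprinting argument of [2, 17].

**Lemma 6.2.** Let $F:(\{\pm1\}^d)^b\to[-1,1]^d$ be $(\epsilon',\delta')$-differentially private under replacement of one of its $b$ rows. Draw $p$ uniformly from $[-1,1]^d$. Given $p$, draw rows $y_1,\dots,y_b$ with independent entries and mean $p$, and let $\bar y$ be their average. Then

$$\frac1d\,\mathbb E\|F(y)-\bar y\|_1\ge\frac13-b\sqrt{\frac{\epsilon'+1}d}-b\delta'.$$

If $b=d=1$, the left side is also at least $(1-\delta')e^{-\epsilon'}$.

**Lemma 6.3.** There is an absolute constant $c_1>0$ with the following property. Let $n\ge22500$, $M\ge n^2$ and $r\ge1$, and let $Y\subset[-1,1]^r$ have at most $2^n$ elements. Then some $A\in\{\pm1\}^{M\times r}$ satisfies

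$$\|A(y-y')\|_\infty\ge\gamma:=c_1\sqrt{r\min\{r,\ln M\}}$$

for all $y,y'\in Y$ with $\|y-y'\|_1\ge r/24$.

*Proof of Theorem 6.1.* If $d<400$, shrink the clusters so that $d=1$. This affects only the constant $c$. In this case put $\Lambda=b_0=1$. Otherwise put

$$\Lambda=\min\{d/400,\ \ln(1/\delta)\},\qquad b_0=\big\lfloor\sqrt{d/\Lambda}/20\big\rfloor.$$

In both cases $b_0\ge1$ and $1\le\Lambda\le\ln(1/\delta)$. Define

$$t=\min\{n,\lceil\Lambda/(8\epsilon)\rceil\},\qquad b=\min\{b_0,\lfloor n/t\rfloor\},\qquad r=\lfloor n/(bt)\rfloor.$$

Then $n/2\le rbt\le n$ and $bt=\Omega(\min\{n,\sqrt{d\Lambda}/\epsilon\})$.

*The database.* Identify each of $r$ clusters with $\{\pm1\}^d$. Independently for each cluster, draw $b$ rows as in Lemma 6.2 and insert $t$ copies of each. Place the remaining $n-rbt$ records at a fixed vertex. Let $\bar y_{ij}$ be the mean of coordinate $j$ over the rows of cluster $i$. Each column $\bar y_{\cdot j}$ belongs to

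$$Y=\{-1,-1+2/b,\dots,1\}^r,$$

and $|Y|=(b+1)^r\le2^n$.

*The workload.* Take $A$ from Lemma 6.3 with $M=\lfloor\sqrt Q\rfloor$. For $a\le M$ and $j\le d$, query $(a,j)$ has value $(1+A_{ai}v_j)/2$ at a vertex $v$ of cluster $i$, and value $0$ outside the $r$ clusters. There are $Md\le Q$ queries. Up to a known constant, the answer to query $(a,j)$ is $\frac{bt}{2n}(A\bar y_{\cdot j})_a$.

Given the released answers, let $F_{\cdot j}\in Y$ be a point whose implied answers are closest to them in the maximum norm. If every released answer has error below $bt\gamma/(4n)$, then $\|A(F_{\cdot j}-\bar y_{\cdot j})\|_\infty<\gamma$ for every $j$. By the choice of $A$, it follows that

$$D:=\frac1{rd}\sum_{i,j}|F_{ij}-\bar y_{ij}|<\frac1{24}.\tag{7}$$

*Privacy.* Replacing one row takes at most $2t$ moves along edges. Regard $F_{i\cdot}$ as a randomized function of the rows of cluster $i$, with the other clusters as internal randomness. By group privacy, it is $(\epsilon',\delta')$-differentially private for

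$$\epsilon'=2t\epsilon\le\Lambda/4+2,\qquad \delta'=2te^{\epsilon'}\delta.$$

Here $b\delta'\le2e^2n\delta^{3/4}\le15/\sqrt n\le1/10$.

If $d\ge400$, then $b\sqrt{(\epsilon'+1)/d}\le b\sqrt{4\Lambda/d}\le1/10$, and Lemma 6.2 gives $\mathbb ED\ge1/3-1/5$. If $d=1$, it gives $\mathbb ED\ge0.9e^{-9/4}$. In both cases $\mathbb ED\ge1/12$.

Since $D\le2$, inequality (7) fails with probability at least $1/48$. For some fixed database, the maximum error is therefore, with probability at least $1/48$, at least

$$\frac{bt\gamma}{4n}\ge\frac{\gamma}{8r}=\frac{c_1}8\min\left\{1,\sqrt{\frac{\ln M}r}\right\}.$$

The theorem follows from $1/r\ge bt/n$ and the lower bound on $bt$. ∎

### 6.2 Comparison with the Upper Bound

**Corollary 6.4.** Let $n\ge22500$, $0<\epsilon\le1$, $\beta=1/100$ and $Q\ge\max\{n^4,(\log_2\Delta)^2\}$. The error bound of Theorem 5.1 exceeds the least error of any $(\epsilon,\delta,G)$-Blowfish private mechanism for $Q$ arbitrary linear queries by a factor of at most

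**(a)** $O(B)$, if $\Delta\ge n^2$ and $1/\Delta\le\delta\le n^{-2}$;

**(b)** $O(B\sqrt{\log n})$, if $G$ is connected, $k\ge2n$ and $\delta=n^{-2}$.

This holds even against mechanisms that see all the queries in advance.

*Proof.* In both cases $\ln(1/\delta)\le2\ell$, so only the first term of Theorem 5.1(a) matters. If $\Delta\ge2n$, the neighbors of a vertex of maximum degree contain $n$ disjoint clusters of size $2^d$, where $d=\lfloor\log_2(\Delta/n)\rfloor$.

In case (a), this gives $d=\Theta(\ell)$ and $\min\{d,\ln(1/\delta)\}=\Theta(\ln(1/\delta))$. Theorem 6.1 proves the claim.

For (b), note that a connected graph contains $\lfloor k/2\rfloor$ disjoint clusters of size $2$. To find them, root a spanning tree and repeatedly remove a deepest leaf together with a sibling, or with its parent if it has no sibling. So Theorem 6.1 applies with $d=\max\{1,\lfloor\log_2(\Delta/n)\rfloor\}$. Then $\ell=O(d+\ln n)$, and

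$$\frac{\ell\ln(1/\delta)}{d\min\{d,\ln(1/\delta)\}}=O(\ln^2n).$$

Taking the fourth root proves the claim. ∎

## 7 Conclusions

Under approximate Blowfish privacy, arbitrary adaptive queries can be answered with error governed by the maximum degree of the policy graph. In the ranges of Corollary 6.4, the worst-case error is $(\log 2\Delta)^{1/4}/\sqrt{\epsilon n}$, capped at $1$, up to factors polylogarithmic in $Q$, $n$ and $1/\delta$. One mechanism attains this while also protecting distant pairs of values.

Three questions remain. We do not know whether the factor $B$ is necessary. Our analysis needs $\delta>0$, and it leaves open whether adaptive queries admit a similar bound under pure Blowfish privacy. Finally, our guarantee is for the worst case over workloads, and the strategies of [10] can be far more accurate on range queries. It would be useful to have one online mechanism with both advantages.

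## A Omitted Proofs

**Proof of Lemma 5.2.** All expectations are under $P$. Put $\mu=\mathbb E\xi$ and $p=\mathbb E|\xi|$. Since $P(\xi)/P'(\xi)=e^{-a\xi}\,\mathbb Ee^{a\xi}$, the quantity to be bounded is

$$(\mathbb Ee^{a\xi})^s\,\mathbb Ee^X,\qquad X=-sa\xi-5s^2a^2|\xi|.$$

We use the inequality $e^y\le1+y+y^2$, valid for $y\le1$. It gives $\mathbb Ee^{a\xi}\le\exp(a\mu+a^2p)$. Since $5s|a|\le1$, we have $|X|\le2s|a||\xi|\le1$, and so

$$\mathbb Ee^X\le1-sa\mu-5s^2a^2p+4s^2a^2p\le\exp(-sa\mu-s^2a^2p).$$

The product is at most $\exp((s-s^2)a^2p)\le1$. ∎

**Proof of Lemma 6.2.** Fix a coordinate $j$ and let $H(p_j)=\mathbb E[F_j\mid p_j]$, which is a polynomial. Differentiating the probabilities $\prod_i(1+y_{ij}p_j)/2$ gives

$$(1-p_j^2)H'(p_j)=\mathbb E\Big[F_j\sum_i(y_{ij}-p_j)\ \Big|\ p_j\Big].$$

Integration by parts, together with $\mathbb E[p_j\bar y_j]=1/3$, yields

$$\mathbb E\Big[F_j\sum_i(y_{ij}-p_j)\Big]=2\,\mathbb E[p_jF_j]\ge\frac23-2\,\mathbb E|F_j-\bar y_j|.$$

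Let $T_i=F(y)\cdot(y_i-p)$. Summing over $j$,

$$\sum_i\mathbb ET_i\ge\frac{2d}3-2\,\mathbb E\|F(y)-\bar y\|_1.\tag{8}$$

Let $y^{(i)}$ be $y$ with row $i$ resampled, and put $T_i'=F(y^{(i)})\cdot(y_i-p)$. Given $p$ and $F(y^{(i)})$, this is a sum of $d$ independent centered variables, each with range of length at most $2$. By Hoeffding's inequality and privacy, for $h\ge0$,

$$\Pr[T_i>h]\le e^{\epsilon'}\Pr[T_i'>h]+\delta'\le e^{\epsilon'-h^2/(2d)}+\delta'.$$

We have $T_i\le2d$. Integrate the tail, using the trivial bound $1$ for $h\le\sqrt{2d\epsilon'}$. This gives

$$\mathbb ET_i\le\sqrt{2d\epsilon'}+\sqrt{2d}+2d\delta'\le2\sqrt{d(\epsilon'+1)}+2d\delta'.$$

Substituting into (8) proves the first claim.

If $b=d=1$, then $y$ is a uniform sign. Put $\mu_+=\mathbb E[(1-F)/2\mid y=1]$ and $\mu_-=\mathbb E[(1+F)/2\mid y=-1]$. Privacy, applied to the $[0,1]$-valued statistic $(1+F)/2$, gives $1-\mu_+\le e^{\epsilon'}\mu_-+\delta'$. Therefore

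$$\mathbb E|F-y|=\mu_++\mu_-\ge(1-\delta')e^{-\epsilon'}.\qquad∎$$

**Proof of Lemma 6.3.** Choose the entries of $A$ independently and uniformly. Put

$$h=\lceil r/96\rceil,\qquad t=\min\{h,\ \lfloor\tfrac14\log_{24}M\rfloor\}\ge1.$$

Fix $y,y'$ as in the statement. The vector $y-y'$ has entries in $[-2,2]$, so at least $h$ of them have absolute value at least $1/48$. Partition the coordinates into $t$ blocks, each containing at least $h/(2t)$ of these entries.

For one row of $A$, the contribution $X$ of a block to the inner product with $y-y'$ is symmetric. It satisfies

$$\mathbb EX^2\ge\frac h{2t\cdot48^2},\qquad \mathbb EX^4\le3(\mathbb EX^2)^2.$$

By the Paley–Zygmund inequality and symmetry, $X\ge\sqrt{\mathbb EX^2/2}$ with probability at least $1/24$. The blocks are independent. So with probability at least $24^{-t}\ge M^{-1/4}$, the inner product is at least $\sqrt{ht}/96$.

The probability that this fails in all $M$ rows is at most $e^{-M^{3/4}}\le e^{-n^{3/2}}<4^{-n}$. There are at most $4^n$ pairs $y,y'$, so some matrix works for all of them. Finally, $\sqrt{ht}/96=\Omega\big(\sqrt{r\min\{r,\ln M\}}\big)$. ∎
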